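# Two Examples Suffice: Superlinear Convergence of Stochastic BFGS under Over-Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unmodified stochastic BFGS method, which takes unit steps and forms each secant pair on the current mini-batch. For linear models with linearly independent training examples, under the squared or the squared hinge loss, we prove that it converges superlinearly with probability one. This holds for every starting point, every positive definite initial matrix and every constant batch-size $b\ge 2$. The method uses no variance reduction, batch growth or eigenvalue safeguard. For least squares we give explicit bounds in which, for a suitable initial scaling, the condition number enters the iteration count only through its logarithm. For nonlinear models we prove local superlinear convergence near any interpolating solution whose Jacobian has full row rank. Two examples mark the limits of these results: with $b=1$ the rate can be merely linear, and under interpolation alone the BFGS matrices can degenerate.

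## 1 Introduction

The BFGS method learns curvature from gradient differences, and on smooth strongly-convex problems it converges superlinearly (Dennis and Moré, 1974; Byrd and Nocedal, 1989). When the objective is an average over training examples, the simplest stochastic version evaluates both gradients of each secant pair on one mini-batch (Schraudolph et al., 2007). Every update then fits the curvature of a different function, and the classical analysis no longer applies.

Guarantees for stochastic quasi-Newton methods therefore tend to rely on changes to the algorithm. The matrices are kept bounded by regularization or limited memory. Superlinear rates are obtained by letting the sample size grow (Zhou et al., 2017) or by keeping a separate model of each example (Mokhtari et al., 2018).

For over-parameterized models, which fit all the training data, SGD converges linearly without variance reduction (Vaswani et al., 2019). Meng et al. (2020, Theorem 4) extend this to stochastic BFGS with a constant batch-size. They assume that the BFGS matrices have bounded eigenvalues, and their proof applies to any such preconditioner, so it cannot show a benefit from the secant updates. Their faster-than-linear rates concern subsampled Newton steps with growing batches. Yet in their experiments, which include kernel models and the squared hinge loss, a limited-memory stochastic BFGS method is often much faster than first-order methods.

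This leads us to ask what the secant updates learn on such models. *Can stochastic BFGS retain superlinear convergence at a constant batch-size, and if so, how small can the batch be?* The relative error of the stochastic gradient does not tend to zero, so one might expect a negative answer. We show that two examples per batch are enough.

### 1.1 Contributions

In Section 3.1, we prove that the BFGS matrices have bounded eigenvalues along every sequence of batches, provided the examples are linearly independent. The result covers the squared hinge loss, whose Hessian is discontinuous.

Our main result, in Section 3.2, is a global rate of the form $(C/T)^{cT}$ after $T$ iterations, for every constant batch-size $b\ge2$. To our knowledge, this is the first superlinear guarantee for the unmodified method at a fixed batch-size below the number of examples. In Section 3.3, we make the rate explicit for least squares.

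Section 4 extends the superlinear rate locally to nonlinear models. The solution need not be isolated, and the initial matrix need not approximate an inverse Hessian. Section 5 shows that $b\ge2$ is needed, and that interpolation alone does not imply the eigenvalue bounds assumed by Meng et al. (2020).

## 2 Background

We minimize $f(w)=\frac1n\sum_{i=1}^n f_i(w)$ over $w\in\mathbb R^d$, where $f_i(w)=\frac12r_i(w)^2$ and $r(w)\in\mathbb R^n$ is the vector of residuals. A *batch* is a subset $S\subseteq\{1,\dots,n\}$ of size $b$, and $f_S=\frac1b\sum_{i\in S}f_i$. We write $P_S$ for the projection onto the coordinates in $S$, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_K^2=v^\top Kv$.

The batches $\mathcal G_0,\mathcal G_1,\dots$ are independent and uniform. Starting from $w_0$ and an inverse Hessian approximation $\mathbf B_0\succ0$, stochastic BFGS computes
$$
\begin{aligned}
s_k&=-\mathbf B_k\nabla f_{\mathcal G_k}(w_k), & w_{k+1}&=w_k+s_k,\\
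y_k&=\nabla f_{\mathcal G_k}(w_{k+1})-\nabla f_{\mathcal G_k}(w_k), & \mathbf B_{k+1}&=\mathcal U(\mathbf B_k,s_k,y_k),
\end{aligned}\tag{1}
$$
where
$$
\mathcal U(\mathbf B,s,y)=\Big(I-\frac{sy^\top}{y^\top s}\Big)\mathbf B\Big(I-\frac{ys^\top}{y^\top s}\Big)+\frac{ss^\top}{y^\top s}.
$$
We set $\mathbf B_{k+1}=\mathbf B_k$ if $y_k^\top s_k\le0$. On the runs covered by our theorems, this happens only when the sampled gradient is zero.

A *linear model* has $r(w)=\sigma(Aw-\ell)$, with $A\in\mathbb R^{n\times d}$, $\ell\in\mathbb R^n$ and $\sigma$ applied entrywise. The choice $\sigma(t)=t$ gives the squared loss. The choice $\sigma(t)=\max\{t,0\}$ gives the squared hinge loss, with the labels absorbed into $A$. We call the model over-parameterized if
$$
\operatorname{rank}A=n.\tag{OP}
$$
This implies interpolation, so $\min f=0$. It holds for generic data when $d\ge n$. It also holds when $A$ is the Gram matrix of a radial basis function kernel on distinct inputs.

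Our analysis follows $z_k=Aw_k-\ell$, the residuals $r_k=\sigma(z_k)$, and the *learned kernel*
$$
K_k=\tfrac1bA\mathbf B_kA^\top .
$$
Direct multiplication shows that
$$
\tfrac1bA\,\mathcal U\big(\mathbf B,s,\tfrac1bA^\top\hat y\big)A^\top=\mathcal U\big(\tfrac1bA\mathbf BA^\top,As,\hat y\big).\tag{2}
$$
Since $\nabla f_S=\frac1bA^\top P_Sr$, iteration (1) becomes
$$
z_{k+1}=z_k-K_kP_{\mathcal G_k}r_k,\qquad K_{k+1}=\mathcal U\big(K_k,\;z_{k+1}-z_k,\;P_{\mathcal G_k}(r_{k+1}-r_k)\big).\tag{3}
$$
If $K_k=I$, a step fits the sampled examples and leaves the other residuals unchanged. We measure the distance to this ideal with the potential of Byrd and Nocedal (1989),
$$
\Psi(K)=\operatorname{tr}(K^{-1}-I)+\log\det K\ge0,\qquad\text{and we set}\quad\psi=1+\Psi(K_0).
$$

## 3 Stochastic BFGS for Linear Models

### 3.1 Bounded eigenvalues

The batches have different Hessians, but the ideal kernel $K=I$ is the same for all of them. Our first theorem shows that no batch can move $K_k$ away from it.

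**Theorem 1 (Bounded eigenvalues).** *Assume (a) the squared or squared hinge loss and (b) condition (OP). For every $b\ge1$, $w_0$, $\mathbf B_0\succ0$ and every sequence of batches, $\Psi(K_k)$ is nonincreasing and*
$$
\frac1{2\psi}I\preceq K_k\preceq e^{\psi}I .
$$
*The eigenvalues of $\mathbf B_k$ stay in a compact subinterval of $(0,\infty)$ that depends only on $A$, $b$ and $\mathbf B_0$. For the squared loss, the same holds with arbitrary positive step-sizes.*

We prove this in Appendix A. For kernel least squares, it supplies the eigenvalue hypothesis of Meng et al. (2020, Theorem 4).

### 3.2 Global superlinear convergence

**Theorem 2 (Global superlinear convergence).** *Assume (a) and (b) of Theorem 1, and run (1) with (i) a constant batch-size $2\le b\le n$ and (ii) any $w_0$ and $\mathbf B_0\succ0$. There is $c=c(n,b)>0$, and for each $\delta\in(0,1)$ there is $C=C(n,b,\psi,\delta)$, such that with probability at least $1-\delta$,*
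$$
f(w_T)\le\Big(\frac CT\Big)^{cT}f(w_0)\qquad\text{for all }T\ge1.\tag{4}
$$
*Almost surely, $w_T$ converges to a minimizer $w_\infty$ and $\|w_T-w_\infty\|^{1/T}\to0$.*

The proof, in Appendix B, has two parts. First, the potential can decrease only by a finite total amount. A batch whose examples would not be fitted by the unit step offers a definite decrease, and it has a fixed chance of being drawn. Eventually the step is therefore accurate for *every* batch, including those that are not drawn.

Second, we must show that fitting one batch does not spoil the examples fitted earlier. Suppose examples $i$ and $j$ are already fitted, and the next batch contains $j$ but not $i$. Exchanging $j$ for $i$ barely changes the sampled gradient, so it barely changes the step. The step for the exchanged batch would fit $i$. Hence the actual step leaves $i$ fitted as well. This argument needs one place in the batch for a fitted example and one for a new example, which explains the condition $b\ge2$.

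For the squared loss, the proof also covers Armijo backtracking on the sampled loss, started from the unit step, with any parameter below $1/2$. The constant $C$ then depends on that parameter too.

When $b<n$, no bound like (4) holds in expectation. Even with $K_0=I$ we have $\mathbb E f(w_T)=(1-b/n)^Tf(w_0)$, because rare runs miss an example for a long time. An analysis of the expected loss therefore cannot reveal this behaviour.

### 3.3 Explicit rates for least squares

The exchange argument waits for a particular sequence of batches, so its constants are exponentially poor in $n$. For the squared loss, linearity gives much more.

**Theorem 3 (Explicit rates).** *Assume (a) the squared loss and (b) condition (OP). There is an absolute constant $C$ such that the following hold for every $w_0$ and $\mathbf B_0\succ0$.*

*(i) For every $1\le b\le n$ and $T\ge0$,*
$$
\mathbb E f(w_T)\le e^{C\psi^2}\Big(1-\frac{b}{8n\psi}\Big)^Tf(w_0).
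$$

*(ii) Let $2\le b\le n-1$ and $\delta\in(0,1)$. Put $m=1+\lceil\frac nb\log(2n)\rceil$ and $T_0=Cm^8b^4n^6\psi^2\log(e/\delta)$. With probability at least $1-\delta$,*
$$
f(w_T)\le\Big(\frac{T_0}{T}\Big)^{T/(48m)}f(w_0)\qquad\text{for all }T\ge T_0 .
$$

Appendix C contains the proof. The number $m$ is the coupon-collector bound on the time needed to see every example. Part (ii) gives, on average, one vanishing contraction factor per such period. We have not optimized the polynomial in $T_0$.

The data enter both bounds only through $\psi$. Let $\kappa$ be the condition number of $AA^\top$, and take $\mathbf B_0=\lambda I$ with $\lambda=b/\lambda_{\min}(AA^\top)$. Then $I\preceq K_0\preceq\kappa I$, so
$$
\psi\le1+n\log\kappa .
$$
Overestimating $\lambda$ by a factor $F$ adds only $n\log F$ to this bound. Both iteration counts are thus polynomial in $n$ and $\log\kappa$. By comparison, the bounds for SGD under interpolation depend polynomially on a condition number, even with momentum (Vaswani et al., 2019; Garg and Dereziński, 2026). Our purpose is to describe the classical update, and we do not claim an advantage over a direct linear solver.

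## 4 Stochastic BFGS for Nonlinear Models

Now let $r$ be a general differentiable map, such as the vector of prediction errors of a network with smooth activations. The analogue of (OP) is that the Jacobian has full row rank, or equivalently that the tangent kernel is positive definite.

**Theorem 4 (Local superlinear convergence).** *Assume that (a) $r(w^*)=0$, (b) the Jacobian $J$ of $r$ is Lipschitz near $w^*$, and (c) $\operatorname{rank}J(w^*)=n$. Fix (i) a batch-size $2\le b\le n$, (ii) any $\mathbf B_0\succ0$ and (iii) $\delta\in(0,1)$. There are a neighbourhood of $w^*$ and a constant $C$ such that, from every $w_0$ in this neighbourhood, with probability at least $1-\delta$, the bound (4) holds with $c=c(n,b)$ and the iterates converge to a zero of $r$.*

The proof is in Appendix D. When $d>n$, the solutions form a manifold and the limit generally differs from $w^*$. We handle this by defining the learned kernel with the Jacobian at the current iterate.

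## 5 Limits of the Results

With $b=1$, the update (3) changes only one diagonal entry of $K_k^{-1}$. The off-diagonal entries are never corrected, and superlinear convergence can fail on well-conditioned data.

**Proposition 1 (One example is not enough).** *For every $n\ge2$ and either loss, there are a linear model satisfying (OP) with $\kappa\le3$ and a point $w_0$ such that, with $b=1$ and $\mathbf B_0=I$, every run has $f(w_T)\ge4^{-T}f(w_0)/n>0$ for all $T$.*

In this example the method reduces to the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009). The next example shows that (OP) cannot be weakened to interpolation in Theorem 1.

**Proposition 2 (Interpolation is not enough).** *Let $f_i(w)=\frac12(a_i^\top w)^2$ with $a_i=(i,1/i)^\top$ for $i=1,\dots,4$, and let $b=1$. Then $f$ is strongly-convex and satisfies interpolation. For every $w_0\neq0$ and $\mathbf B_0\succ0$, and for all but countably many constant step-sizes $\eta>0$, we have $\lambda_{\min}(\mathbf B_k)=O(1/k)$ almost surely.*

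Both propositions are proved in Appendix E.

## 6 Related Work

Iteration (1) is the online BFGS method of Schraudolph et al. (2007) without its damping and gain parameters. Mokhtari and Ribeiro (2015) and Byrd et al. (2016) prove sublinear rates for limited-memory variants. Variance reduction gives linear rates (Moritz et al., 2016; Gower et al., 2016). Curtis (2016) uses the self-correcting property of Byrd and Nocedal in a stochastic method with modified secant pairs. Ko et al. (2026) relax the secant equation, in part because enforcing it fits a single sampled loss. Theorem 1 identifies a setting in which exact enforcement is stable. The closest work to ours is Meng et al. (2020), from which we take the setting and the two losses.

Superlinear rates for stochastic quasi-Newton methods are known with increasing sample sizes (Zhou et al., 2017; Yang et al., 2020). They are also known for incremental methods that store a matrix for every example (Mokhtari et al., 2018; Liu et al., 2024), and for an incremental Gauss–Newton method that aggregates a linearization of every example (Zhou et al., 2024). These results concern different algorithms and do not require (OP). Random quasi-Newton methods (Lin et al., 2021) randomize the update direction but use exact gradients. For wide networks, Cai et al. (2019) prove a linear rate for a mini-batch Gauss–Newton method.

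For deterministic BFGS, explicit rates of the form $(C/T)^{cT}$ are given by Rodomanov and Nesterov (2022) and, globally, by Jin et al. (2024). We share with them the idea of treating a potential as a finite budget, and the logarithmic benefit of a large initial inverse approximation appears in the latter work. Our local proof adapts the bounded-deterioration technique of Broyden et al. (1973). For the squared loss with $b=1$, the matrix update is a log-determinant projection of the kind used in metric learning (Davis et al., 2007). The new steps here are the monotonicity of one potential across all batches, including for the hinge loss, and the control of examples outside the batch.

## 7 Conclusion

On over-parameterized models, stochastic BFGS keeps the superlinear convergence of its deterministic version, and two is the smallest batch-size that guarantees it. Our results are theoretical, and their constants are too large to predict running times. They cover the full-memory update and do not address L-BFGS or the logistic loss. It remains open whether the squared hinge loss admits bounds polynomial in $n$, and what the sharp superlinear rate is.

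## A Proof of Theorem 1

We use the standard BFGS identities (Nocedal and Wright, 2006, Chapter 6). If $K\succ0$, $s=-Kg$ and $y^\top s>0$, then $K'=\mathcal U(K,s,y)$ is positive definite and
$$
K'^{-1}=K^{-1}-\frac{gg^\top}{g^\top Kg}+\frac{yy^\top}{y^\top s},\qquad\det K'=\frac{g^\top Kg}{y^\top s}\det K.\tag{5}
$$
Also, $\mathcal U$ is unchanged when $s$ and $y$ are multiplied by the same nonzero number. For $u>0$, let
$$
\varphi(u)=u-1-\log u=\int_1^u\frac{v-1}{v}\,dv\ \ge\ \frac{(u-1)^2}{2\max\{1,u\}}.\tag{6}
$$

**Lemma 1.** *In any dimension, take a vector $z$, a matrix $K\succ0$ and a set $S$ with $g=P_S\sigma(z)\ne0$. Put*
$$
s=-Kg,\qquad g'=P_S\sigma(z+s),\qquad y=g'-g,\qquad a=\frac{g^\top Kg}{\|g\|^2}.
$$
*Then $y^\top s>0$ and $D:=\Psi(K)-\Psi(\mathcal U(K,s,y))\ge0$. If $D\le1/8$, then*
$$
\|g'\|\le3(1+a)\sqrt D\,\|g\|.
$$
*For the squared loss, $D\le1/8$ also implies $a\le2$, and hence $\|g'\|\le9\sqrt D\|g\|$.*

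*Proof.* By rescaling $z$, assume $\|g\|=1$. Let $\pi=z-\sigma(z)$ and $\pi'=z+s-\sigma(z+s)$, and define
$$
p=g^\top g',\qquad\alpha=-g^\top\pi',\qquad\beta=-g'^\top\pi .
$$
For the squared loss, $\pi=\pi'=0$. For the hinge loss, $g,g'\ge0$ and $\pi,\pi'\le0$ entrywise. In both cases $g^\top\pi=g'^\top\pi'=0$, and $\alpha$, $\beta$ and $p\alpha$ are nonnegative.

From $P_Ss=y+P_S(\pi'-\pi)$ we get
$$
a=-g^\top s=1-p+\alpha,\qquad h:=y^\top s=\|y\|^2+\alpha+\beta .
$$
If $h=0$, then $y=0$ and $\alpha=0$, so $p=1$ and $a=0$. This contradicts $K\succ0$, and so $h>0$.

Let $t=h/a$. By (5),
$$
D=\frac1a-\frac{\|y\|^2}{h}+\log t=\varphi(1/t)+\frac1a-\frac{1-p-\beta}{h}.
$$
Substituting $\|y\|^2=1-2p+\|g'\|^2$ into $h$ gives
$$
D=\varphi(1/t)+\frac{\nu}{ah},\qquad\nu=\big(\|g'\|^2-p^2\big)+p\alpha+(1+a)\beta .
$$
The three summands of $\nu$ are nonnegative, the first by Cauchy–Schwarz. Thus $D\ge0$.

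Suppose $D\le1/8$. Since $\varphi(1/2)>1/8$, we have $t\le2$. Then (6) gives $|1-t|\le\sqrt{8D}$, and also $\nu\le a^2tD\le2a^2D$. Using $h-a=\|g'\|^2-p+\beta$, we find
$$
pa=p-p^2+p\alpha=(\nu-a\beta)-(h-a).
$$
As $0\le\nu-a\beta\le\nu$, it follows that $|p|\le|1-t|+\nu/a$. Therefore
$$
\|g'\|\le|p|+\sqrt\nu\le\sqrt{8D}+2aD+a\sqrt{2D}\le3(1+a)\sqrt D .
$$
For the squared loss, $a^2=(g^\top y)^2\le\|y\|^2=h$, so $a\le t\le2$. ∎

*Proof of Theorem 1.* By (OP), $K_0\succ0$. By (3) and Lemma 1, $\Psi(K_k)$ is nonincreasing. Since $\Psi(K_k)$ is the sum of $\varphi$ over the eigenvalues of $K_k^{-1}$, each such eigenvalue $u$ satisfies $u-\log u\le\psi$. This gives $u\ge e^{-\psi}$. As $\log u\le u/2$, it also gives $u\le2\psi$.

To bound $\mathbf B_k$, append rows to $A$ to form an invertible $d\times d$ matrix $\hat A$, and regard them as examples that are never sampled. Lemma 1 in dimension $d$ then bounds $\hat A\mathbf B_k\hat A^\top/b$ above and below in the same way.

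For the squared loss, a step-size multiplies $s$ and $y$ by the same number, so it does not affect the matrix update. ∎

## B Proof of Theorem 2

Let $\mathcal F_k$ be generated by $\mathcal G_0,\dots,\mathcal G_{k-1}$. We state the exchange argument in a form that also applies to nonlinear models. Below, $r_k^S$ stands for the residual that would result if batch $S$ were drawn at iteration $k$.

**Lemma 2.** *Let $2\le b\le n$ and $L\ge1$. Suppose that $r_k,r_k^S\in\mathbb R^n$ and $D_k(S)\ge0$ are $\mathcal F_k$-measurable, that $r_{k+1}=r_k^{\mathcal G_k}$, and that on every run, for all $k$ and all batches $S,S'$:*

- *(H1) $\sum_{k\ge0}D_k(\mathcal G_k)\le L$ and $\|r_k^S\|\le L\|r_k\|$;*
- *(H2) $\|P_Sr_k^S\|\le L\sqrt{D_k(S)}\,\|r_k\|$;*
- *(H3) $\|r_k^S-r_k^{S'}\|\le L\|(P_S-P_{S'})r_k\|+L\big(\sqrt{D_k(S)}+\sqrt{D_k(S')}\big)\|r_k\|$.*

*Then there are $c=c(n,b)>0$ and $C=C(n,b,L,\delta)$ such that, with probability at least $1-\delta$, $\|r_T\|\le(C/T)^{cT}\|r_0\|$ for all $T\ge1$.*

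*Proof.* Since $b\ge2$, we can fix batches $S_0,\dots,S_{m-1}$ that all contain example 1 and together cover all examples. Window $j$ consists of iterations $jm,\dots,jm+m-1$. Call it *lucky* if it draws these batches in order. Windows are lucky independently, with probability $q=\binom nb^{-m}$.

Let $\bar D_k=\mathbb E[D_k(\mathcal G_k)\mid\mathcal F_k]$ and
$$
\epsilon_j^2=\binom nb\sum_{k\text{ in window }j}\bar D_k .
$$
Throughout window $j$, we have $D_k(S)\le\epsilon_j^2$ for every batch $S$.

Consider a lucky window. Shift time so that it starts at $0$, and write $\epsilon=\epsilon_j$. All residuals in the window have norm at most $R=L^m\|r_0\|$. For $l\ge1$, put
$$
Z_l=S_0\cup\dots\cup S_{l-1},\qquad\mu_l=\max_{i\in Z_l}|(r_l)_i| .
$$
By (H2), $|(r_{l+1})_i|\le L\epsilon R$ for $i\in S_l$. In particular $\mu_1\le L\epsilon R$.

Now let $l\ge1$ and $i\in Z_l\setminus S_l$. Set $S'=(S_l\setminus\{1\})\cup\{i\}$. Both $1$ and $i$ lie in $Z_l$, so $\|(P_{S_l}-P_{S'})r_l\|\le2\mu_l$. By (H2) for $S'$ and by (H3),
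$$
|(r_{l+1})_i|\le|(r_l^{S'})_i|+\|r_l^{S_l}-r_l^{S'}\|\le3L\epsilon R+2L\mu_l .
$$
Induction gives $\mu_l\le(5L)^l\epsilon R$. Since $Z_m$ contains every example,
$$
\|r_m\|\le\sqrt{W_j}\,\|r_0\|,\qquad\text{where }W_j=n(5L^2)^{2m}\epsilon_j^2 .
$$

Apply both parts of Lemma 5 (Appendix F), each with failure probability $\delta/2$. They give $\sum_jW_j\le\Lambda$, and at least $qN/2$ lucky windows among the first $N$ for all $N\ge N_0$. Here $\Lambda$ and $N_0$ depend only on $n,b,L,\delta$.

Next apply Lemma 6 with $x_k=\|r_k\|$, $G=L^m$ and $\gamma=2$. Using $\lfloor T/m\rfloor\ge T/(2m)$, we obtain
$$
\|r_T\|\le L^{m(\Lambda+1)+T}\Big(\frac{8m\Lambda}{qT}\Big)^{qT/(16m)}\|r_0\|
$$
for all $T$ beyond a threshold depending only on $n,b,L,\delta$. Below that threshold, $\|r_T\|\le L^T\|r_0\|$. The claim follows with $c=q/(16m)$ and $C$ large enough. ∎

*Proof of Theorem 2.* Let $r_k^S=\sigma(z_k-K_kP_Sr_k)$. Let $D_k(S)$ be the corresponding decrease of $\Psi$, which is zero if $P_Sr_k=0$. Take $L=3(1+e^\psi)$.

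The decreases along any run sum to at most $\psi$. Since $\sigma$ is 1-Lipschitz and $K_k\preceq e^\psi I$, we have $\|r_k^S\|\le(1+e^\psi)\|r_k\|$, and both (H1) and (H3) hold. Condition (H2) follows from Lemma 1 when $D_k(S)\le1/8$, and from the last bound otherwise.

Lemma 2 now gives (4), after renaming $c$, because $f=\|r\|^2/(2n)$. As $\delta$ is arbitrary, $\|r_T\|^{1/T}\to0$ almost surely. Theorem 1 gives $\|s_k\|=O(\|r_k\|)$, and summing the steps proves the statement about the iterates. ∎

*Armijo backtracking.* For the squared loss, the step-size does not affect $D_k(S)$, and steps $\eta\le1$ preserve (H1). With Armijo parameter $\rho<1/2$, the unit step is accepted when $\|g'\|^2\le(1-2\rho a)\|g\|^2$. Since $a\le1+\|g'\|/\|g\|$, Lemma 1 shows that this holds whenever $D_k(S)$ is below a positive constant depending on $\rho$. For such batches, (H2) and (H3) hold as above. If a batch involved exceeds that constant, they follow from the growth bound in (H1) after enlarging $L$.

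## C Proof of Theorem 3

In this appendix $\sigma(t)=t$, so the state is the pair $(r,K)$ and $y^\top s=\|y\|^2$ in Lemma 1. We write $Q=K^{-1}$.

### C.1 The linear rate

Let $V=r^\top Qr$, and consider a step with $g=P_Sr\ne0$ and $r'=r-Kg$. The matrix $Q-gg^\top/(g^\top Kg)$ annihilates $Kg$. Also, $y$ is supported on $S$, so $y^\top r'=y^\top g'$. Hence (5) gives
$$
V'=V-\frac{\|g\|^2}{a}+\frac{(y^\top g')^2}{\|y\|^2}\le V-\frac{\|g\|^2}{a}+\|g'\|^2 .
$$
Put $\xi=\|g\|^2/\|r\|^2$, with $\xi=b/n$ if $r=0$. If $D\le1/324$, Lemma 1 gives $a\le2$ and $\|g'\|\le\|g\|/2$. Since $V\le2\psi\|r\|^2$,
$$
V'\le V-\tfrac14\|g\|^2\le\Big(1-\frac{\xi}{8\psi}\Big)V .
$$
This is also true when $g=0$.

At most $324\psi$ steps have $D>1/324$. On those steps, Theorem 1 gives
$$
V'\le2\psi(1+e^\psi)^2e^\psi V\le\tfrac78e^{5\psi}V\le e^{5\psi}\Big(1-\frac{\xi}{8\psi}\Big)V .
$$
Thus, on every run,
$$
V_T\le e^{1620\psi^2}V_0\prod_{k<T}\Big(1-\frac{\xi_k}{8\psi}\Big).
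$$
Now $\mathbb E[\xi_k\mid\mathcal F_k]=b/n$. Taking expectations and using $e^{-\psi}\|r\|^2\le V\le2\psi\|r\|^2$ proves part (i). ∎

### C.2 The effect of a step outside its batch

Assume $2\le b\le n-1$. At a state $(r,K)$, let $D(S)$ be the decrease of $\Psi$ for batch $S$, and let $\bar D$ be its average over $S$. Let $\bar D^+$ be the average over $S$ of the value of $\bar D$ at the next state.

Write $e_i$ for the coordinate vectors and $\mathbf 1_S$ for the indicator vector of $S$. With $M=(K-I)\operatorname{diag}(r)$, the next residual is
$$
r^S=(I-P_S)r-M\mathbf 1_S .
$$
Our aim is to show that $M\mathbf 1_S$ is small.

**Lemma 3.** *Let $0<\epsilon\le1/(4b^2)$ and $\bar D\le\epsilon^2/(81n^2)$. There is $u\in\mathbb R^n$ such that, for all $i$ and all $j\ne i$,*
$$
|M_{ij}-u_i|\le2\epsilon\|r\|,\qquad|M_{ii}+(b-1)u_i|\le2b\epsilon\|r\|.\tag{7}
$$
*For every batch $S$,*
$$
|(M\mathbf 1_S)_i|\le4b\epsilon\|r\|\quad(i\in S),\qquad|(M\mathbf 1_S)_i-bu_i|\le2b\epsilon\|r\|\quad(i\notin S).\tag{8}
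$$
*For every vector $v$ and index $i$,*
$$
|r_iv_i|\le3\|r\|\,\|v\|_Q.\tag{9}
$$

*Proof.* Call $S$ *accurate* if $D(S)\le\epsilon^2/81$. For such a batch, Lemma 1 gives $|(M\mathbf 1_S)_i|\le\epsilon\|r\|$ for all $i\in S$. By Markov's inequality, at most a fraction $1/n^2$ of the batches are inaccurate.

Fix distinct $i,j,l$. The fraction of batches that contain $i$ and $j$ but not $l$ is
$$
\frac{b(b-1)(n-b)}{n(n-1)(n-2)}\ge\frac{2}{n(n-1)}>\frac1{n^2}.
$$
Pair each of them with the batch obtained by exchanging $j$ for $l$. These pairs are disjoint, so some pair consists of two accurate batches. Subtracting their $i$th entries gives $|M_{ij}-M_{il}|\le2\epsilon\|r\|$.

Take $u_i$ to be any off-diagonal entry of row $i$. This gives the first bound in (7), and an accurate batch containing $i$ gives the second. Summing (7) gives (8).

For every batch, (8) implies
$$
\|P_Sr\|_K^2=\|P_Sr\|^2+(P_Sr)^\top M\mathbf 1_S\le(1+4b^{3/2}\epsilon)\|r\|^2\le2\|r\|^2 .
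$$
Choose a set $Z$ of size $b+1$ containing $i$. Then
$$
e_i=\frac1b\sum_{l\in Z}\mathbf 1_{Z\setminus\{l\}}-\mathbf 1_{Z\setminus\{i\}} .
$$
After collecting terms, the coefficients have absolute sum at most 2. Multiplying by $\operatorname{diag}(r)$ gives $\|r_ie_i\|_K\le2\sqrt2\|r\|$. Cauchy–Schwarz then gives (9). ∎

Accuracy on the batches does not by itself force $u$ to be small. The next lemma shows that it does once one example is already fitted and accuracy persists for one more step.

**Lemma 4.** *Let $\theta\in(0,1]$, $c_0=10^{-6}$ and $\epsilon=c_0\theta^3/(b^2n^{3/2})$. Suppose that*
$$
\bar D+\bar D^+\le\frac{\epsilon^2}{100n^3},\qquad\|r\|\le R,\qquad|r_j|\le\epsilon R\ \text{ for some }j .
$$
*Then $\|M\mathbf 1_S\|\le\theta R$ for every batch $S$.*

*Proof.* By scaling, take $R=1$. Lemma 3 applies. Choose $i$ with $|u_i|=U:=\max_l|u_l|$, and let $\tau=\sqrt n\,bU$. By (8),
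$$
\|M\mathbf 1_S\|\le\tau+4\sqrt n\,b\epsilon\le\tau+\theta/2 .
$$
It suffices to prove $\tau\le\theta/2$. Suppose instead that $\tau>\theta/2$. Then $U>\theta/(2b\sqrt n)\ge6b\epsilon$.

*A test vector.* Let $v=r_jKe_j=r_je_j+Me_j$. By (7), $|v_l-u_l|\le2\epsilon$ for $l\ne j$, and $|v_j+(b-1)u_j|\le3b\epsilon\le U/2$. Whether or not $i=j$, it follows that
$$
|v_i|\ge U/2,\qquad|v_j|\le bU,\qquad|v_l|\le2U\quad(l\ne j).
$$
Consequently $\|v\|_Q^2=r_jv_j\le\epsilon bU$, and $\|P_Sv\|\le3bU$ for every batch $S$.

*A trial step.* At least a fraction $1/n$ of the batches omit $i$. By Markov's inequality, the fraction that are inaccurate, or lead to a state violating the hypothesis of Lemma 3, is at most
$$
81n^2(\bar D+\bar D^+)/\epsilon^2<1/n .
$$
So there is an accurate batch $S\not\ni i$ whose next state $(r',K')$ satisfies that hypothesis. By (8),
$$
|r_i-r_i'|\ge bU/2,\qquad\|r'\|\le1+2\tau .
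$$
In particular $g=P_Sr\ne0$. Lemma 1 gives $\|g\|_K\le\sqrt2\|g\|$ and $\|g'\|\le\epsilon\|g\|$. Hence $\|y\|\ge\|g\|/2$ and
$$
|y^\top v|\le\|g\|\big(\sqrt2\,\|v\|_Q+3\epsilon bU\big).
$$
By (5), $Q'\preceq Q+yy^\top/\|y\|^2$. Therefore both $\|v\|_Q$ and $\|v\|_{Q'}$ are at most $6\big(\sqrt{\epsilon bU}+\epsilon bU\big)$.

*The contradiction.* Applying (9) at both states gives
$$
\frac{bU^2}{4}\le|r_iv_i|+|r_i'v_i|\le36(1+\tau)\big(\sqrt{\epsilon bU}+\epsilon bU\big).
$$
Multiply by $4\sqrt n/(U(1+\tau))$ and use $U>\theta/(2b\sqrt n)$:
$$
\frac{\tau}{1+\tau}\le144\Big(\sqrt{n\epsilon b/U}+\sqrt n\,\epsilon b\Big)\le144\big(\sqrt{2c_0}+c_0\big)\theta<\frac\theta3 .
$$
But $\tau>\theta/2$ and $\theta\le1$ imply $\tau/(1+\tau)>\theta/3$. ∎

### C.3 The superlinear rate

Write $D_k=D_k(\mathcal G_k)$, and define
$$
x_k=\max\{\|r_k\|,\|r_{k+1}\|\},\qquad\Delta_k=D_{k-1}+\bar D_k+\bar D_k^+\quad(k\ge1).
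$$
Take $\theta$ and $\epsilon$ as in Lemma 4, and suppose $\Delta_k\le\epsilon^2/(100n^3)$. The previous batch was then accurate, so $|(r_k)_j|\le\epsilon\|r_{k-1}\|$ for $j\in\mathcal G_{k-1}$. Lemma 4 with $R=x_{k-1}$ gives
$$
\|r_{k+1}-(I-P_{\mathcal G_k})r_k\|\le\theta x_{k-1},\qquad\text{and so}\qquad x_k\le(1+\theta)x_{k-1}.\tag{10}
$$

Let window $j$ consist of iterations $jm+1,\dots,jm+m$, with $m$ as in the theorem. Call it *lucky* if its first $m-1$ batches cover all examples. These events are independent and have probability at least $1-n(1-b/n)^{m-1}\ge1/2$. Set
$$
W_j=\Xi\sum_{k\text{ in window }j}\Delta_k,\qquad\Xi=6400\,c_0^{-2}m^6b^4n^6 .
$$

Suppose $0<W_j\le1$, and take $\theta=W_j^{1/6}/(2m)$. Then $\epsilon^2/(100n^3)=W_j/\Xi$, so (10) holds throughout the window. It follows that $x_k\le(1+\theta)^mx_{jm}\le2x_{jm}$ there.

If the window is also lucky, the product of its first $m-1$ projections $I-P_{\mathcal G_k}$ is zero. Unrolling (10) expresses each of $r_{jm+m}$ and $r_{jm+m+1}$ as a sum of at most $m$ projected errors. Thus
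$$
x_{(j+1)m}\le2m\theta\,x_{jm}=W_j^{1/6}x_{jm}.
$$
The case $W_j=0$ follows by letting $\theta\downarrow0$.

It remains to bound $\sum_jW_j$. We have $\sum_kD_k\le\psi$, $\bar D_k=\mathbb E[D_k\mid\mathcal F_k]$ and $\bar D_k^+=\mathbb E[D_{k+1}\mid\mathcal F_k]$. Apply Lemma 5(a) once to $\bar D_k$, and to $\bar D_k^+$ separately for even and odd $k$. With probability at least $1-3\delta/4$,
$$
\sum_jW_j\le\Lambda:=7\,\Xi\,\psi\log(4e/\delta).
$$
Apply Lemma 5(b) with $q=1/2$ and failure probability $\delta/4$. Then apply Lemma 6 with $L=e^{2\psi}$, $G=2$ and $\gamma=6$. Since $x_0\le e^{2\psi}\|r_0\|$, whenever $N=\lfloor T/m\rfloor\ge8m\psi\Lambda$ we get
$$
\frac{\|r_T\|}{\|r_0\|}\le e^{2\psi+2\psi m(\Lambda+1)}\,2^N\Big(\frac{8\Lambda}{N}\Big)^{N/48}\le\Big(\frac{C_1\Lambda}{N}\Big)^{N/48},\qquad C_1=8(2e)^{48}.
$$
(The case $r_0=0$ is trivial.) Choose the absolute constant in $T_0$ so that $T_0\ge2C_1m^2\psi\Lambda$. For $T\ge T_0$, we have $N\ge T/(2m)\ge8m\psi\Lambda$ and $C_1\Lambda/N\le T_0/T\le1$. Squaring the last display proves part (ii). ∎

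## D Proof of Theorem 4

Append $d-n$ constant rows to $J(w)$ to obtain a square matrix $\hat J(w)$ that is invertible at $w^*$. Choose $\varrho>0$ so that $\hat J$ is Lipschitz and invertible on the closed ball of radius $2\varrho$ about $w^*$. Pad $r$ with zeros to obtain $\hat r\in\mathbb R^d$. For a state $(w,\mathbf B)$, put
$$
\hat K=\tfrac1b\hat J(w)\mathbf B\hat J(w)^\top .
$$
Let $\Psi^*$ be the maximum of $\Psi(\hat K)$ over this ball when $\mathbf B=\mathbf B_0$.

Call a state *admissible* if $\|w-w^*\|\le\varrho$, $\Psi(\hat K)\le\Psi^*+1$ and $\|r\|\le\zeta$, where $\zeta\in(0,1]$ will be chosen small. At admissible states, $\hat K$, $\mathbf B$ and their inverses are uniformly bounded. All $O(\cdot)$ constants below are uniform over these states and do not depend on $\zeta$ once it is small.

*One step.* Take an admissible state and a batch $S$ with $g=P_S\hat r\ne0$. The step satisfies $\hat s:=\hat J(w)s=-\hat Kg$, so $\|s\|=O(\|g\|)$. For small $\zeta$, the point $w+s$ stays in the larger ball. Taylor's theorem gives
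$$
r(w+s)=r-(\hat Kg)_{1:n}+O(\|g\|^2).\tag{11}
$$
Since $\nabla f_S=\frac1b\hat J^\top P_S\hat r$, it follows that
$$
\hat y:=b\,\hat J(w)^{-\top}y=-P_S\hat Kg+O(\|g\|^2).
$$

Compare this with the step of Lemma 1 for the squared loss at $(\hat r,\hat K)$. That step has secant pair $(-\hat Kg,-P_S\hat Kg)$. Denote its updated matrix by $\hat K^{\rm lin}$ and its decrease of $\Psi$ by $D^{\rm lin}(S)$.

After division by $\|g\|$, the two secant pairs are bounded and differ by $O(\|g\|)$. The normalized comparison pair has inner product $\|P_S\hat Kg\|^2/\|g\|^2\ge\lambda_{\min}(\hat K)^2$. For small $\zeta$, the actual pair therefore has positive inner product too, and
$$
\mathcal U(\hat K,\hat s,\hat y)=\hat K^{\rm lin}+O(\|r\|).
$$
By (2), the left side equals $\frac1b\hat J(w)\mathbf B'\hat J(w)^\top$. Replacing $\hat J(w)$ by $\hat J(w+s)$ changes it by a further $O(\|r\|)$. The matrix $\hat K^{\rm lin}$ lies in the compact set $\{\Psi\le\Psi^*+1\}$, near which $\Psi$ is Lipschitz. Hence there is a constant $C_1$ with
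$$
\Psi(\hat K')\le\Psi(\hat K)-D^{\rm lin}(S)+C_1\|r\|,\qquad\|s\|\le C_1\|r\|.\tag{12}
$$
If $g=0$, then (11) and (12) hold trivially with $D^{\rm lin}(S)=0$.

*Stopping.* Shrink $\zeta$ so that $C_1\zeta\le\min\{1,\varrho/2\}$, and take $\|w_0-w^*\|\le\varrho/2$. Let $\tau$ be the first $k$ with $\sum_{l\le k}\|r_l\|>\zeta$. By (12) and induction, every state with $k<\tau$ is admissible, and
$$
\sum_{k<\tau}D_k^{\rm lin}(\mathcal G_k)\le\Psi^*+1 .
$$
For $k<\tau$, let $r_k^S$ be the true next residual for batch $S$, and let $D_k(S)=D_k^{\rm lin}(S)+\|r_k\|^2$. For $k\ge\tau$, set $r_k^S=0$ and $D_k(S)=0$. The resulting process agrees with the true residuals up to and including time $\tau$.

The comparison step satisfies the one-step bounds in (H1)–(H3), as in Appendix B. The error in (11) is $O(\|r_k\|^2)=O(\sqrt{D_k(S)}\,\|r_k\|)$, and $\sum_kD_k(\mathcal G_k)\le\Psi^*+2$. So the stopped process satisfies (H1)–(H3) with a constant $L$ independent of $w_0$.

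By Lemma 2, with probability at least $1-\delta$ it obeys the superlinear bound. On that event, the sum of its norms is at most $C_2\|r_0\|$, where $C_2$ does not depend on $w_0$. Take $w_0$ close enough to $w^*$ that $C_2\|r_0\|\le\zeta$. Then $\tau=\infty$ on this event, which proves (4). By (12) the steps are summable, so the iterates converge to a zero of $r$. ∎

## E Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $K$ have unit diagonal and all off-diagonal entries equal to $-1/(2(n-1))$. Its eigenvalues are $1/2$ and $1+1/(2(n-1))$. Take $A=K^{1/2}$ and $\ell=0$, so that $K_0=K$ and $\kappa\le3$. Choose $w_0$ with $z_0>0$ entrywise.

Suppose $z\ge0$ and example $i$ is drawn. The step $z'=z-z_iKe_i$ sets entry $i$ to zero and does not decrease any other entry. So $z'\ge0$, and the two losses give the same run. If $z_i>0$, then $y=-g$ and $y^\top s=g^\top Kg$, so (5) gives $K'=K$. If $z_i=0$, nothing changes. In both cases
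$$
\|z'\|_1=\|z\|_1-z_i/2\ge\|z\|_1/2 .
$$
Thus $\|r_T\|\ge2^{-T}\|r_0\|/\sqrt n$. ∎

*Proof of Proposition 2.* Suppose the sampled vector $a$ has $a^\top w\ne0$, and put $t=a^\top\mathbf Ba$. For any step-size, $s$ is parallel to $\mathbf Ba$ and $y=aa^\top s$. By (5),
$$
\mathbf B'^{-1}=\mathbf B^{-1}+(1-1/t)aa^\top,\qquad\det\mathbf B'=\frac{\det\mathbf B}{t}.
$$
These formulas involve neither $w$ nor $\eta$, so they generate only countably many matrices from $\mathbf B_0$. The map $w\mapsto(I-\eta\mathbf Baa^\top)w$ has determinant $1-\eta t$. After excluding countably many $\eta$, we therefore have $w_k\ne0$ for all $k$. The $a_i$ are pairwise nonparallel, so at least three residuals are nonzero at each iteration.

Let $\Phi(\mathbf B)=(\mathbf B^{-1})_{12}+\log\det\mathbf B$. Since $(a_ia_i^\top)_{12}=1$, each update decreases $\Phi$ by exactly $\varphi(1/t)\ge0$.

For any three of the examples, the map $X\mapsto(a_i^\top Xa_i)_i$ is a linear bijection from the symmetric $2\times2$ matrices to $\mathbb R^3$. The preimage of $(1,1,1)$ is $\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}$, which has positive distance from the positive semidefinite cone. Hence there is $c>0$ such that, for every $\mathbf B\succ0$, one of the three examples has $\varphi(1/t)\ge c$.

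At each iteration, $\Phi$ thus falls by at least $c$ with conditional probability at least $1/4$. By the strong law for bounded martingale differences, almost surely $\Phi(\mathbf B_k)\le-ck/8$ for all large $k$. On the other hand, with $\lambda=1/\lambda_{\min}(\mathbf B_k)$,
$$
\Phi(\mathbf B_k)\ge-\lambda-2\log\lambda\ge-3\lambda .
$$
So $\lambda_{\min}(\mathbf B_k)\le24/(ck)$ for all large $k$. ∎

## F Common Results

**Lemma 5.** *Let $\delta\in(0,1)$.*

*(a) Let $(\mathcal H_j)$ be a filtration. Suppose $X_j\ge0$ is $\mathcal H_{j+1}$-measurable and $\sum_jX_j\le L$ on every run, where $L>0$. With probability at least $1-\delta$,*
$$
\sum_j\mathbb E[X_j\mid\mathcal H_j]\le2L\log(e/\delta).
$$

*(b) Consider independent events, each of probability at least $q>0$. With probability at least $1-\delta$, at least $qN/2$ of the first $N$ occur, simultaneously for all $N\ge\frac8q\log\frac{9}{q\delta}$.*

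*Proof.* (a) Write $\bar X_j=\mathbb E[X_j\mid\mathcal H_j]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-X_j/L}\mid\mathcal H_j]\le e^{-\bar X_j/(2L)}$. Thus $\exp\big(\sum_{j<N}(\bar X_j/2-X_j)/L\big)$ is a supermartingale starting at 1. Monotone convergence gives $\mathbb E\exp\big(\sum_j\bar X_j/(2L)\big)\le e$, and Markov's inequality finishes the proof.

(b) For a fixed $N$, the Chernoff bound gives failure probability at most $e^{-qN/8}$. Sum over $N$ and use $(1-e^{-q/8})^{-1}\le9/q$. ∎

**Lemma 6.** *Let $L,G,\gamma\ge1$, $q\in(0,1]$, $\Lambda>0$, and let $m\ge1$ be an integer. Suppose $x_k\ge0$ satisfies $x_{k+1}\le Lx_k$, and $W_j\ge0$ satisfies $\sum_jW_j\le\Lambda$. Let some indices $j$ be called lucky. Assume that whenever $W_j\le1$,*
$$
x_{(j+1)m}\le Gx_{jm},\qquad\text{and also}\qquad x_{(j+1)m}\le W_j^{1/\gamma}x_{jm}\ \text{ if $j$ is lucky}.
$$
*If $N=\lfloor T/m\rfloor\ge4\Lambda/q$ and at least $qN/2$ of the indices $j<N$ are lucky, then*
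$$
x_T\le L^{m(\Lambda+1)}G^N\Big(\frac{4\Lambda}{qN}\Big)^{qN/(4\gamma)}x_0 .
$$

*Proof.* At most $\Lambda$ windows have $W_j>1$. Together with the final incomplete window, they contribute a factor of at most $L^{m(\Lambda+1)}$.

At most $qN/4$ windows have $W_j>4\Lambda/(qN)$. So at least $qN/4$ lucky windows each contribute a factor of at most $(4\Lambda/(qN))^{1/\gamma}\le1$. Every remaining window contributes at most $G$. ∎
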